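# Globally convergent inverse iterations of arbitrarily high order for finding a Perron pair of a nonnegative tensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each integer $p\ge1$ we construct an inverse iteration for the eigenvalue problem of a nonnegative tensor of any order $m\ge2$. A step factors one $M$-matrix and solves $p$ linear systems with nonnegative right-hand sides. There is no step length and no line search. From any positive starting vector, the iterates remain positive and the shifts decrease to the spectral radius. If the tensor has a positive eigenvector, which need not be unique, then the iterates converge to such a vector with Q-order at least $p+1$. A second algorithm applies the iteration to principal subtensors, and it converges with Q-order at least $p+1$ to a nonnegative Perron vector of every nonnegative tensor. These results, which assume exact arithmetic, improve the global and quadratic convergence theorem of Liu, Guo, and Lin for irreducible third order tensors.

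**Key words.** inverse iteration, Noda iteration, Shamanskii method, nonnegative tensor, reducible tensor, $M$-matrix, positivity preserving, Perron vector

**AMS subject classifications.** 65F15, 15A69, 65H10

## 1. Introduction.

Let $\mathcal A=(A_{i_1\dots i_m})$ be a real tensor of order $m\ge2$ whose indices range over $[n]=\{1,\dots,n\}$. We write $\mathcal A\ge0$ if no entry is negative. For a vector $\mathbf x$ with components $\mathbf x^{(i)}$, put
$$
(\mathcal A\mathbf x^{m-1})^{(i)}=\sum_{i_2,\dots,i_m=1}^nA_{ii_2\dots i_m}\mathbf x^{(i_2)}\cdots\mathbf x^{(i_m)},
$$
and let $\mathbf x^{[s]}$ be the componentwise $s$th power.

**Definition 1.1** (see [2]). *A number $\lambda\in\mathbb C$ is an eigenvalue of $\mathcal A$, with eigenvector $\mathbf x\ne0$, if $\mathcal A\mathbf x^{m-1}=\lambda\mathbf x^{[m-1]}$. The spectral radius $\rho(\mathcal A)$ is the largest modulus of an eigenvalue. A nonnegative eigenvector $\mathbf x$ for $\rho(\mathcal A)$ is a Perron vector, and $(\rho(\mathcal A),\mathbf x)$ is a Perron pair.*

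Every nonnegative tensor has a Perron pair [18]. The Perron vector is positive and unique up to scaling when the tensor is irreducible [2], and a weakly irreducible tensor still has a unique positive one [5]. Hu and Qi [8] characterized the larger class of tensors that have a positive Perron vector.

The basic algorithm is the power method of Ng, Qi, and Zhou [12]. Hu, Huang, and Qi [7] proved linear convergence of a variant for weakly irreducible tensors, and reduced the computation of $\rho(\mathcal A)$ to that case by a block partition. Faster methods use derivatives. Ni and Qi [13] applied Newton's method with a line search. Yang and Ni [17] obtained cubic convergence for irreducible tensors by adding a Chebyshev direction, again with a line search.

For irreducible matrices, the iteration of Noda [14] keeps its vectors positive and converges globally and quadratically [3]. Liu, Guo, and Lin [9] proved the same properties for their Newton–Noda iteration (NNI), which treats irreducible third order tensors and selects a parameter $\theta_k$ at each step. In [10] they extended NNI to weakly irreducible tensors of any order. There $\theta_k$ is found by halving, and convergence is proved provided that these parameters stay away from zero. Later work includes versions for tensor pairs [11] and a line search version for more general spectral problems [16].

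In this paper we replace quadratic convergence by convergence of any prescribed order, and we remove the irreducibility assumption. Fix $p\ge1$. Our method uses one matrix factorization and $p$ solves per step, and we call it the Noda–Shamanskii iteration (NSI). For every $m\ge2$ and every positive starting vector we prove the following, unless an exact Perron pair is reached after finitely many steps.

1. For every $\mathcal A\ge0$, NSI produces positive vectors and upper bounds that decrease strictly to $\rho(\mathcal A)$ (Theorems 3.2 and 4.1).
2. If $\mathcal A$ has a positive eigenvector, then NSI converges to a positive Perron vector with Q-order at least $p+1$ (Theorems 4.2 and 4.3). This hypothesis is necessary for the conclusion. It allows a continuum of normalized Perron vectors.
3. For every $\mathcal A\ge0$, a combination of NSI with the partition of [7] converges to a Perron pair with Q-order at least $p+1$ (Theorem 4.6). Its iterates are nonnegative and eventually have the same support as their limit.

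Several ingredients come from earlier work. Reusing a Jacobian $p$ times to obtain local order $p+1$ is the method of Shamanskii [15]. Fan [4] showed, for a Levenberg–Marquardt method globalized by a trust region, that this order persists when nonsingularity is replaced by a local error bound. The substitution $\mathbf z=\mathbf x^{[m-1]}$ has been used for $M$-tensor equations; see [6]. Taking shifts from the Collatz–Wielandt upper bound is Noda's idea. What we add is a correction step that pairs such a shift with the Collatz–Wielandt *lower* bound. Any number of these corrections can be accepted without a test, arbitrarily far from the solution. We also give a global analysis that needs no irreducibility.

Section 2 collects the tools and motivates the correction. Section 3 defines NSI and analyzes a single step. The convergence theorems are in section 4. Section 5 contains examples, and section 6 concludes.

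## 2. Preliminaries, notation, and motivation.

Inequalities, products, and quotients of vectors are componentwise. The vector of ones is $\mathbf e$, and $D(\mathbf v)$ is the diagonal matrix with diagonal $\mathbf v$. The symbol $\|\cdot\|$ denotes the maximum norm and the matrix norm it induces. For $U,V\subseteq[n]$, we write $\mathbf v^{(U)}$ for a subvector, $B_{UV}$ for a submatrix, and $\mathcal A_U$ for the principal subtensor with all indices in $U$. The Hilbert distance between positive vectors is
$$
d_H(\mathbf z,\mathbf w)=\log\max(\mathbf z/\mathbf w)-\log\min(\mathbf z/\mathbf w).
$$
A null sequence $\varepsilon_k\ge0$ has *Q-order at least $q$* if $\varepsilon_{k+1}\le\gamma\varepsilon_k^q$ for some $\gamma$ and all large $k$.

For a square matrix $B\ge0$ and $\sigma>\rho(B)$, the matrix $\sigma I-B$ is called a nonsingular $M$-matrix.

**Theorem 2.1** (see [1, Chapter 6]). *Let $B\ge0$. If $B\mathbf v<\sigma\mathbf v$ for some $\mathbf v>0$, then $\sigma I-B$ is a nonsingular $M$-matrix. For irreducible $B$ it suffices that $B\mathbf v\le\sigma\mathbf v$ and $B\mathbf v\ne\sigma\mathbf v$. Whenever $\sigma I-B$ is a nonsingular $M$-matrix, $(\sigma I-B)^{-1}\ge\sigma^{-1}I$.*

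From now on $\mathcal A\ge0$ and $d=m-1$. Entries are written $A_{i\alpha}$ with $\alpha=(\alpha_1,\dots,\alpha_d)\in[n]^d$.

**Definition 2.2.** *A set $C\subseteq[n]$ is closed if $A_{i\alpha}=0$ for all $i\in C$ and $\alpha\notin C^d$. A minimal nonempty closed set is a final class. The tensor is weakly irreducible if $[n]$ is a final class.*

Consider the directed graph with an edge $i\to j$ whenever $A_{i\alpha}>0$ for some $\alpha$ containing $j$. The final classes are its strongly connected components without outgoing edges. Every irreducible tensor is weakly irreducible.

For $\mathbf z\ge0$, define
$$
\mathbf z^\alpha=\big(\mathbf z^{(\alpha_1)}\cdots\mathbf z^{(\alpha_d)}\big)^{1/d},\qquad T(\mathbf z)^{(i)}=\sum_\alpha A_{i\alpha}\mathbf z^\alpha .
$$
Then $T(\mathbf x^{[d]})=\mathcal A\mathbf x^d$ for $\mathbf x\ge0$. So the nonnegative eigenvectors of $\mathcal A$ correspond to the nonzero solutions of $T(\mathbf z)=\lambda\mathbf z$, which we call eigenvectors of $T$. The map $T$ is continuous, order preserving, and homogeneous of degree one. We write $T_U$ for the map of $\mathcal A_U$.

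For $\mathbf z>0$, put
$$
\mathbf r(\mathbf z)=\frac{T(\mathbf z)}{\mathbf z},\quad \underline\lambda(\mathbf z)=\min\mathbf r(\mathbf z),\quad\overline\lambda(\mathbf z)=\max\mathbf r(\mathbf z),\quad\Delta(\mathbf z)=\overline\lambda(\mathbf z)-\underline\lambda(\mathbf z).
$$
Order preservation and homogeneity give
$$
\exp(-d_H(\mathbf z,\mathbf w))\,\mathbf r(\mathbf z)\le\mathbf r(\mathbf w)\le\exp(d_H(\mathbf z,\mathbf w))\,\mathbf r(\mathbf z).\tag{2.1}
$$

**Theorem 2.3.** *Let $\mathcal A\ge0$.*

(i) (See [18].) *A Perron pair exists, and $\underline\lambda(\mathbf z)\le\rho(\mathcal A)\le\overline\lambda(\mathbf z)$ for every $\mathbf z>0$.*

(ii) (See [8, Lemma 2].) *For every $\mu>\rho(\mathcal A)$ there is $\mathbf z>0$ with $T(\mathbf z)\le\mu\mathbf z$.*

(iii) (See [5].) *If $\mathcal A$ is weakly irreducible, then it has a positive eigenvector.*

By (i), every positive eigenvector is a Perron vector. Restricting the vector in (ii) to $U$ shows that $\rho(\mathcal A_U)\le\rho(\mathcal A)$.

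Let $J(\mathbf z)\ge0$ be the Jacobian of $T$ at $\mathbf z>0$. We shall mostly use the scaled quantities
$$
Q(\mathbf z)_{i\alpha}=\frac{A_{i\alpha}\mathbf z^\alpha}{\mathbf z^{(i)}},\qquad B(\mathbf z)=D(\mathbf z)^{-1}J(\mathbf z)D(\mathbf z),\qquad \mathbf g_{\mathbf z}(\mathbf v)=B(\mathbf z)\mathbf v-\frac{T(\mathbf z\mathbf v)}{\mathbf z}.
$$
Differentiation gives
$$
(B(\mathbf z)\mathbf v)^{(i)}=\sum_\alpha Q(\mathbf z)_{i\alpha}\,\frac{\mathbf v^{(\alpha_1)}+\dots+\mathbf v^{(\alpha_d)}}d .\tag{2.2}
$$
In particular, $B(\mathbf z)\mathbf e=\mathbf r(\mathbf z)$, and the graph of $B(\mathbf z)$ is the graph described after Definition 2.2.

**Lemma 2.4.** *Let $\mathbf z>0$.*

(i) *We have $\mathbf g_{\mathbf z}(\mathbf e)=0$, and $\mathbf g_{\mathbf z}(\mathbf v)\ge0$ for $\mathbf v\ge0$. Thus $T(\mathbf w)\le J(\mathbf z)\mathbf w$ for $\mathbf w\ge0$, with equality at $\mathbf w=\mathbf z$.*

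(ii) *There is $\gamma$, depending only on $m$, with the following property. If $\omega>0$ and both $\mathbf v/\omega$ and $\mathbf v'/\omega$ are within $\varepsilon\le1/2$ of $\mathbf e$, then*
$$
\|\mathbf g_{\mathbf z}(\mathbf v)\|\le\gamma\overline\lambda(\mathbf z)\,\omega\varepsilon^2,\qquad\|\mathbf g_{\mathbf z}(\mathbf v)-\mathbf g_{\mathbf z}(\mathbf v')\|\le\gamma\overline\lambda(\mathbf z)\,\varepsilon\|\mathbf v-\mathbf v'\|.
$$
*The same holds with all vectors restricted to a closed set.*

*Proof.* Let $\varphi$ be the arithmetic mean minus the geometric mean of $d$ nonnegative numbers. By (2.2),
$$
\mathbf g_{\mathbf z}(\mathbf v)^{(i)}=\sum_\alpha Q(\mathbf z)_{i\alpha}\,\varphi(\mathbf v^{(\alpha_1)},\dots,\mathbf v^{(\alpha_d)}),
$$
and the weights sum to at most $\overline\lambda(\mathbf z)$. The function $\varphi$ is nonnegative, homogeneous of degree one, and smooth on $[1/2,3/2]^d$. It vanishes together with its gradient at $(1,\dots,1)$. This gives (i), and (ii) follows from the mean value theorem. The rows indexed by a closed set involve only the components in that set. ∎

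The next lemma remains valid as $\mathbf z$ approaches the boundary of the positive cone. This is what allows us to treat reducible tensors.

**Lemma 2.5.** *Let $\emptyset\ne U\subseteq[n]$ and $\rho(\mathcal A_U)<a\le b$. There is a constant $K$ such that, whenever $\mathbf z>0$, $\sigma\in[a,b]$, and $T(\mathbf z)\le\sigma\mathbf z$, the matrix $\sigma I-B(\mathbf z)_{UU}$ is a nonsingular $M$-matrix and*
$$
\|(\sigma I-B(\mathbf z)_{UU})^{-1}\|\le K.
$$

*Proof.* The entries of $Q(\mathbf z)$ lie in $[0,b]$, so the pairs $(\sigma,Q(\mathbf z))$ in question have compact closure. Let $(\sigma,Q)=\lim_\ell(\sigma_\ell,Q(\mathbf z_\ell))$ be a point of this closure, and define $B$ from $Q$ by (2.2). The row sums of $B$ are at most $\sigma$. By compactness and continuity of the inverse, it suffices to prove $\rho(B_{UU})<\sigma$.

Otherwise $B_{UU}\mathbf v=\sigma\mathbf v$ for some nonzero $\mathbf v\ge0$. Let $C\subseteq U$ be the set on which $\mathbf v$ attains its maximum. For $i\in C$, the $i$th equation forces row $i$ of $B$ to have sum $\sigma$ and to vanish outside $C$. Hence
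$$
\sum_{\alpha\in C^d}Q_{i\alpha}=\sigma\qquad(i\in C).\tag{2.3}
$$
By Theorem 2.3(ii), there are $\mu<a$ and $\mathbf y>0$, indexed by $U$, with $T_U(\mathbf y)\le\mu\mathbf y$. For each $\ell$, choose $i\in C$ minimizing $\mathbf y^{(i)}/\mathbf z_\ell^{(i)}$ over $C$. Then
$$
\mu\ge\sum_{\alpha\in C^d}\frac{A_{i\alpha}\mathbf y^\alpha}{\mathbf y^{(i)}}\ge\sum_{\alpha\in C^d}Q(\mathbf z_\ell)_{i\alpha}.
$$
By (2.3), the right-hand side tends to $\sigma\ge a$, a contradiction. ∎

### 2.1. Motivation.

Suppose that $\sigma>\overline\lambda(\mathbf z)$. Since $J(\mathbf z)\mathbf z=T(\mathbf z)$, the matrix $M=\sigma I-J(\mathbf z)$ is a nonsingular $M$-matrix. Up to a column scaling it is the matrix used by NNI, with shift $\sigma$. By Lemma 2.4(i),
$$
M\mathbf w>0\quad\Longrightarrow\quad\mathbf w>0\ \text{ and }\ T(\mathbf w)<\sigma\mathbf w .
$$
So every vector in the cone $\{\mathbf w:M\mathbf w>0\}$ is positive and certifies an upper bound smaller than $\sigma$.

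A correction with the frozen matrix $M$ has the form $\mathbf w\mapsto\mathbf w+M^{-1}(T(\mathbf w)-\lambda\mathbf w)$, where $\lambda$ is an eigenvalue estimate. In general the residual has entries of both signs, and the correction may leave the cone. With $\lambda=\underline\lambda(\mathbf w)$ the residual is nonnegative, so $M\mathbf w$ can only increase. Such corrections can therefore be repeated freely. We shall see that near a positive eigenvector each of them gains one order of accuracy.

## 3. The NSI and some basic properties.

We first define the iteration for an arbitrary nonnegative tensor. We then derive estimates for one step when a positive eigenvector exists.

### 3.1. NSI.

Call a pair $(\mathbf z,\sigma)$ *admissible* if $\mathbf z>0$, $T(\mathbf z)\le\sigma\mathbf z$, $\sigma>\rho(\mathcal A)$, and $M=\sigma I-J(\mathbf z)$ is a nonsingular $M$-matrix. Every pair with $\mathbf z>0$ and $\sigma>\overline\lambda(\mathbf z)$ is admissible. One step from an admissible pair computes
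$$
\mathbf w_0=\mathbf z,\qquad\mathbf w_{j+1}=\mathbf w_j+M^{-1}\big(T(\mathbf w_j)-\underline\lambda(\mathbf w_j)\mathbf w_j\big),\quad 0\le j<p.\tag{3.1}
$$
When discussing such a step, we abbreviate $B=B(\mathbf z)$ and $\mathbf g=\mathbf g_{\mathbf z}$, and we set
$$
\mathbf v_j=\mathbf w_j/\mathbf z,\qquad c_j=\sigma-\underline\lambda(\mathbf w_j),\qquad\tau=\sigma-\rho(\mathcal A),\qquad\eta=c_0 .
$$
Theorem 2.3(i) gives $0<\tau\le c_j\le\sigma$.

**Lemma 3.1.** *For an admissible pair, $\mathbf e=\mathbf v_0\le\mathbf v_1\le\dots\le\mathbf v_p$, and*
$$
(\sigma I-B)\mathbf v_{j+1}=c_j\mathbf v_j-\mathbf g(\mathbf v_j)\ge\eta\mathbf e\qquad(0\le j<p).\tag{3.2}
$$
*Moreover,*
$$
\overline\lambda(\mathbf w_p)\le\sigma-\eta/\|\mathbf v_p\|<\sigma.\tag{3.3}
$$

*Proof.* The residual in (3.1) and the matrix $M^{-1}$ are nonnegative, so the vectors $\mathbf w_j$ increase and are positive. Multiplying (3.1) by $D(\mathbf z)^{-1}M$ gives
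$$
(\sigma I-B)\mathbf v_{j+1}=(\sigma I-B)\mathbf v_j+\big(T(\mathbf w_j)/\mathbf z-\underline\lambda(\mathbf w_j)\mathbf v_j\big).
$$
Substituting $T(\mathbf w_j)/\mathbf z=B\mathbf v_j-\mathbf g(\mathbf v_j)$ yields the identity in (3.2). The same equation shows that $(\sigma I-B)\mathbf v_j$ is nondecreasing in $j$. Its value for $j=1$ is $\eta\mathbf e$, which proves the inequality. Finally, $T(\mathbf w_p)/\mathbf z\le B\mathbf v_p\le\sigma\mathbf v_p-\eta\mathbf e$, and division by $\mathbf v_p$ gives (3.3). ∎

We write $\overline\lambda_k$, $\underline\lambda_k$, and $\Delta_k$ for the values of $\overline\lambda$, $\underline\lambda$, and $\Delta$ at $\mathbf z_k$.

**Algorithm 3.1 (NSI).**

1. Choose $p\ge1$ and $\mathbf z_0>0$ with $\mathbf e^T\mathbf z_0=1$. Set $\sigma_0=\overline\lambda_0+\Delta_0$.
2. For $k=0,1,2,\dots$, perform lines 3–6.
3. Output $\sigma_k$ and $\mathbf x_k=\mathbf z_k^{[1/d]}$. If $\Delta_k=0$, stop.
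4. Factor $\sigma_kI-J(\mathbf z_k)$, and compute $\mathbf w_p$ by (3.1) from the pair $(\mathbf z_k,\sigma_k)$.
5. Set $\mathbf z_{k+1}=\mathbf w_p/(\mathbf e^T\mathbf w_p)$.
6. Set
$$
\sigma_{k+1}=\overline\lambda_{k+1}+\min\Big\{\Delta_{k+1},\ \tfrac12(\sigma_k-\overline\lambda_{k+1})\Big\}.\tag{3.4}
$$

The margin in (3.4) is needed for reducible tensors, where $\overline\lambda(\mathbf z)$ can equal $\rho(\mathcal A)$ although $\mathbf z$ is not an eigenvector. For weakly irreducible tensors it can be omitted; see Corollary 4.4.

**Theorem 3.2.** *Algorithm 3.1 is well defined for every $\mathcal A\ge0$, and $\mathbf x_k>0$ for all $k$. If it stops at index $k$, then $(\sigma_k,\mathbf x_k)$ is a Perron pair. If $\Delta_k>0$ and $\Delta_{k+1}>0$, then*
$$
\rho(\mathcal A)\le\overline\lambda_{k+1}<\sigma_{k+1}<\sigma_k .
$$

*Proof.* If $\Delta_0>0$, then $\sigma_0>\overline\lambda_0$. Suppose that $\mathbf z_k>0$ and $\sigma_k>\overline\lambda_k$. Lemma 3.1 gives $\mathbf z_{k+1}>0$ and $\overline\lambda_{k+1}<\sigma_k$. By (3.4), $\overline\lambda_{k+1}<\sigma_{k+1}<\sigma_k$ unless $\Delta_{k+1}=0$. This completes the induction. If $\Delta_k=0$, then $\sigma_k=\overline\lambda_k$ and $T(\mathbf z_k)=\sigma_k\mathbf z_k$, so Theorem 2.3(i) applies. ∎

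A step requires one Jacobian, one factorization, $p$ solves with the stored factors, and $p$ evaluations of $T$. With dense factors, raising $p$ by one costs $O(n^2)$ operations and one tensor evaluation, compared with $O(n^3)$ operations for a new factorization. Larger values of $p$ are therefore of interest mainly for sparse tensors.

### 3.2. Some basic properties.

Throughout this subsection, $\mathcal A\ne0$ has a positive eigenvector. Fix a positive eigenvector $\mathbf y_*$ of $T$, and note that $\rho(\mathcal A)>0$. Replace $\mathcal A$ by $Q(\mathbf y_*)/\rho(\mathcal A)$ and $\mathbf z_0$ by a multiple of $\mathbf z_0/\mathbf y_*$. This divides all shifts and ratios $\mathbf r$ by $\rho(\mathcal A)$, and it changes neither the vectors $\mathbf v_j$ nor Hilbert distances. Hence we may assume that
$$
\rho(\mathcal A)=1,\qquad T(\mathbf e)=\mathbf e.\tag{3.5}
$$
The symbol $O(t)$ denotes a scalar or vector of norm at most $\gamma t$, with $\gamma$ depending only on $\mathcal A$ and $p$. "Small" means below a positive threshold that depends only on $\mathcal A$ and $p$.

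Let $F$ be the union of the final classes and $N=[n]\setminus F$. Statements about $N$ are void if $N$ is empty. The matrix $P=J(\mathbf e)$ is stochastic, and its recurrent classes are the final classes. So $P_{CC}$ is irreducible for each final class $C$, and $\rho(P_{NN})<1$.

Lemma 2.4(i), applied to vectors that vanish on $F$, gives $T_N(\mathbf y)\le P_{NN}\mathbf y$. Theorem 2.3(i) and (ii) then give $\rho(\mathcal A_N)\le\rho(P_{NN})<1$. By Lemma 2.5, there is $K\ge1$ such that
$$
R:=(\sigma I-B(\mathbf z)_{NN})^{-1}\ge0,\qquad\|R\|\le K
$$
whenever $\mathbf z>0$, $\sigma\in[1,2]$, and $T(\mathbf z)\le\sigma\mathbf z$.

For such a pair, put $H=R\,B(\mathbf z)_{NF}\ge0$. Every vector $\mathbf v$ satisfies
$$
\mathbf v^{(N)}=H\mathbf v^{(F)}+R\big((\sigma I-B(\mathbf z))\mathbf v\big)^{(N)}.\tag{3.6}
$$
Taking $\mathbf v=\mathbf e$ gives
$$
H\mathbf e=\mathbf e-R(\sigma\mathbf e-\mathbf r(\mathbf z))^{(N)}\le\mathbf e.\tag{3.7}
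$$

**Lemma 3.3.** *Assume (3.5), and let $\mathbf z>0$.*

(i) *If $T(\mathbf z)\le(1+\tau)\mathbf z$ with $0\le\tau\le1$, then on each final class $C$,*
$$
\max\mathbf z^{(C)}/\min\mathbf z^{(C)}=1+O(\tau),\qquad\mathbf r(\mathbf z)^{(C)}=\mathbf e+O(\tau).
$$

(ii) *Suppose that $T(\mathbf z)\le\sigma\mathbf z$ with $\sigma\in[1,2]$, and that $T(\mathbf y)\ge(\sigma-\delta)\mathbf y$ with $\mathbf y>0$ and $0\le\delta\le1/(2K)$. Then*
$$
\max(\mathbf y/\mathbf z)\le(1+2K\delta)\max(\mathbf y/\mathbf z)^{(F)}.
$$

(iii) *If $\Delta(\mathbf z)$ is small, then $T$ has a positive eigenvector $\mathbf y$ with $\mathbf y/\mathbf z=\mathbf e+O(\Delta(\mathbf z))$.*

*Proof.* (i) Scale $\mathbf z$ so that $\min\mathbf z^{(C)}=1$, and put $\mathbf u=\log\mathbf z$. Since $\sum_\alpha A_{i\alpha}=1$, concavity of the logarithm gives
$$
P\mathbf u\le\log T(\mathbf z)\le\mathbf u+\tau\mathbf e .
$$
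As $C$ is closed and $\mathbf u^{(C)}\ge0$, we obtain $P_{ij}\mathbf u^{(j)}\le\mathbf u^{(i)}+\tau$ for $i,j\in C$. Start from an index of $C$ where $\mathbf u$ vanishes, and follow paths of length less than $n$ in the graph of $P_{CC}$. This gives $\mathbf u^{(C)}=O(\tau)$, the first claim. The second follows because the entries of $T(\mathbf z)^{(C)}$ lie between $\min\mathbf z^{(C)}$ and $\max\mathbf z^{(C)}$.

(ii) Put $\mathbf f=\mathbf y/\mathbf z$. Lemma 2.4(i) gives $B(\mathbf z)\mathbf f\ge T(\mathbf y)/\mathbf z$, so $(\sigma I-B(\mathbf z))\mathbf f\le\delta\mathbf f$. By (3.6) and (3.7),
$$
\max\mathbf f\le\max\mathbf f^{(F)}+K\delta\max\mathbf f,
$$
and the claim follows.

(iii) Put $\delta=\Delta(\mathbf z)$, so that $(1-\delta)\mathbf z\le T(\mathbf z)\le(1+\delta)\mathbf z$. Let $\mathbf y_0$ equal $\min\mathbf z^{(C)}$ on each final class $C$, and $\min\mathbf z^{(F)}$ on $N$. Then $T(\mathbf y_0)\ge\mathbf y_0$, with equality on $F$. The iterates $T^\ell(\mathbf y_0)$ increase, do not change on $F$, and are bounded by $(\max\mathbf z)\mathbf e$. Their limit $\mathbf y$ is a positive eigenvector.

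By (i), $\mathbf y/\mathbf z=\mathbf e+O(\delta)$ on $F$. Part (ii) with $\sigma=1+\delta$ gives $\max(\mathbf y/\mathbf z)\le1+O(\delta)$. With $\mathbf y$ and $\mathbf z$ interchanged and $\sigma=1$, it gives $\max(\mathbf z/\mathbf y)\le1+O(\delta)$. ∎

We next describe a step whose shift is close to the spectral radius. The vector $\mathbf z$ may still be far from every eigenvector. Define
$$
\omega_0=1,\qquad\omega_{j+1}=\omega_jc_j/\tau\ge\omega_j,\qquad\mathbf h^{(F)}=\mathbf e,\qquad\mathbf h^{(N)}=H\mathbf e .
$$

**Lemma 3.4.** *Assume (3.5). For an admissible pair with small $\tau$,*
$$
\mathbf v_j=\omega_j(\mathbf h+O(\tau))\qquad(1\le j\le p).\tag{3.8}
$$
*Furthermore,*
$$
(1-K\eta)\mathbf e\le\mathbf h\le\mathbf e,\qquad\min\mathbf h\le\underline\lambda(\mathbf z)+O(\tau).\tag{3.9}
$$

*Proof.* Let $C$ be a final class, and put $\mathbf f=(\min\mathbf z^{(C)})\mathbf e/\mathbf z^{(C)}$. Lemma 3.3(i) gives $\mathbf f=\mathbf e+O(\tau)$. Since $\mathbf z^{(C)}\mathbf f$ is constant, it is fixed by $T_C$. Lemma 2.4(ii) therefore gives $B_{CC}\mathbf f=\mathbf f+O(\tau^2)$, that is,
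$$
(\sigma I-B_{CC})\mathbf f=\tau(\mathbf e+O(\tau)).
$$
A vector $\mathbf b=\mathbf e+O(\tau)$ on $C$ thus lies between two multiples of $\tau^{-1}(\sigma I-B_{CC})\mathbf f$ with factors $1+O(\tau)$. Because $(\sigma I-B_{CC})^{-1}\ge0$, we conclude that
$$
\mathbf b=\mathbf e+O(\tau)\quad\Longrightarrow\quad(\sigma I-B_{CC})^{-1}\mathbf b=\tau^{-1}(\mathbf e+O(\tau)).\tag{3.10}
$$

Suppose now that $\mathbf v_j/\omega_j$ is $\mathbf e+O(\tau)$ on $F$ and $O(1)$ on $N$, as it is for $j=0$. On $F$, Lemma 2.4(ii) and $c_j\ge\tau$ give $\mathbf g(\mathbf v_j)=\omega_jO(\tau^2)=c_j\omega_jO(\tau)$. So the vector in (3.2) equals $c_j\omega_j(\mathbf e+O(\tau))$ on $F$. The rows indexed by a final class involve only that class, and (3.10) yields
$$
\mathbf v_{j+1}^{(F)}=\omega_{j+1}(\mathbf e+O(\tau)).
$$
On $N$, the vector in (3.2) lies between $0$ and $c_j\mathbf v_j$. It is therefore $c_j\omega_jO(1)=\omega_{j+1}O(\tau)$. By (3.6) and (3.7),
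$$
\mathbf v_{j+1}^{(N)}=\omega_{j+1}(H\mathbf e+O(\tau)).
$$
This proves (3.8) for $j+1$ and restores the induction hypothesis.

The first part of (3.9) follows from (3.7) and $0\le\sigma\mathbf e-\mathbf r(\mathbf z)\le\eta\mathbf e$. Since $R\ge\sigma^{-1}I$, (3.7) also gives $\mathbf h\le\mathbf r(\mathbf z)/\sigma\le\mathbf r(\mathbf z)$ on $N$. On $F$ we have $\mathbf h=\mathbf r(\mathbf z)+O(\tau)$ by Lemma 3.3(i). This proves the second part. ∎

**Lemma 3.5.** *Assume (3.5), and let $(\mathbf z,\sigma)$ be admissible.*

(i) *If $\eta$ is small, then $\mathbf v_j=\omega_j(\mathbf e+O(\eta))$ for $0\le j\le p$, and $\mathbf r(\mathbf w_p)=\mathbf e+O(\eta^2)$.*

(ii) *Fix $L\ge1$, and let the constants and thresholds depend also on $L$. If $\eta\le L\tau$ and $\tau$ is small, then $\Delta(\mathbf w_p)=O(\tau^p\Delta(\mathbf z))$.*

*Proof.* (i) The first claim follows from Lemma 3.4 and $\tau\le\eta$. By (3.2) and the definition of $\mathbf g$,
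$$
\mathbf r(\mathbf w_p)=\sigma\mathbf e-\frac{c_{p-1}\mathbf v_{p-1}}{\mathbf v_p}+\frac{\mathbf g(\mathbf v_{p-1})-\mathbf g(\mathbf v_p)}{\mathbf v_p}.
$$
The first quotient is $\tau(\mathbf e+O(\eta))$. The second is $O(\eta^2)$, by Lemma 2.4(ii) and $\omega_{p-1}\le\omega_p$. Since $\sigma-\tau=1$, the second claim follows.

(ii) Put $\delta_j=\Delta(\mathbf w_j)$. We have $\mathbf r(\mathbf z)=\mathbf e+O(\tau)$ and, by (i), $\mathbf v_j=\omega_j(\mathbf e+O(\tau))$. So (2.1) gives $\delta_j=O(\tau)$. Since $\tau\le c_j\le\tau+\delta_j$, the numbers $\beta_j=c_j/\tau$ satisfy
$$
0\le\beta_j-1\le\delta_j/\tau=O(1).
$$
In particular, $\omega_j=O(1)$. Also $\eta(\sigma I-B)^{-1}\mathbf e=\mathbf v_1$ and $\omega_1=\eta/\tau$. As the inverse is nonnegative, it follows that
$$
\|(\sigma I-B)^{-1}\|=O(1/\tau).\tag{3.11}
$$

Fix $j<p$. Lemma 3.3(iii) supplies a positive eigenvector $\mathbf y$ with $\mathbf y/\mathbf w_j=\mathbf e+O(\delta_j)$. Put $\mathbf f=\mathbf y/\mathbf z$. Then $\mathbf f-\mathbf v_j=O(\delta_j)$ and $\mathbf f=\omega_j(\mathbf e+O(\tau))$. The equation $T(\mathbf y)=\mathbf y$ reads
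$$
(B-I)\mathbf f=\mathbf g(\mathbf f),\qquad\text{or}\qquad(\sigma I-B)\mathbf f=\tau\mathbf f-\mathbf g(\mathbf f).\tag{3.12}
$$
For $\boldsymbol\xi=\mathbf v_{j+1}-\beta_j\mathbf f$, equations (3.2) and (3.12) give
$$
(\sigma I-B)\boldsymbol\xi=c_j(\mathbf v_j-\mathbf f)+\big(\mathbf g(\mathbf f)-\mathbf g(\mathbf v_j)\big)+(\beta_j-1)\mathbf g(\mathbf f).
$$
The first term is $O(\tau\delta_j)$. By Lemma 2.4(ii), the second is $O(\tau\delta_j)$ and the third is $O(\delta_j/\tau)\,O(\tau^2)$. Together with (3.11), this shows that
$$
(\sigma I-B)\boldsymbol\xi=O(\tau\delta_j),\qquad\boldsymbol\xi=O(\delta_j).\tag{3.13}
$$

Using the first form of (3.12) and the homogeneity of $\mathbf g$, we find
$$
\begin{aligned}
T(\mathbf w_{j+1})/\mathbf z-\mathbf v_{j+1}&=(B-I)\mathbf v_{j+1}-\mathbf g(\mathbf v_{j+1})\\
&=\tau\boldsymbol\xi-(\sigma I-B)\boldsymbol\xi-\big(\mathbf g(\mathbf v_{j+1})-\mathbf g(\beta_j\mathbf f)\big).
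\end{aligned}
$$
Both $\mathbf v_{j+1}$ and $\beta_j\mathbf f$ have the form $\omega_{j+1}(\mathbf e+O(\tau))$. By (3.13) and Lemma 2.4(ii), the last expression is $O(\tau\delta_j)$. Dividing by $\mathbf v_{j+1}\ge\mathbf e$ gives $\delta_{j+1}=O(\tau\delta_j)$. Applying this for $j=0,\dots,p-1$ proves (ii). ∎

## 4. Convergence analysis.

In sections 4.1 and 4.2 we assume that the algorithm does not stop; the other case is covered by Theorem 3.2. We write
$$
\tau_k=\sigma_k-\rho(\mathcal A),\qquad\eta_k=\sigma_k-\underline\lambda_k .
$$

### 4.1. Global convergence of the NSI.

The shifts converge with no structural assumption on the tensor.

**Theorem 4.1.** *For every nonnegative tensor, every $p\ge1$, and every positive starting vector, the shifts $\sigma_k$ of Algorithm 3.1 decrease strictly to $\rho(\mathcal A)$.*

*Proof.* By Theorem 3.2, $\sigma_k$ decreases strictly to some $a\ge\rho(\mathcal A)$. Suppose that $a>\rho(\mathcal A)$. Lemma 2.5, with $U=[n]$ and $b=\sigma_0$, bounds $\|(\sigma_kI-B(\mathbf z_k))^{-1}\|$ by a constant $K'$ independent of $k$.

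In step $k$, (3.2) gives $(\sigma_kI-B(\mathbf z_k))\mathbf v_{j+1}\le\sigma_0\mathbf v_j$. Hence $\|\mathbf v_p\|\le(K'\sigma_0)^p$. By (3.3) and (3.4),
$$
\sigma_k-\sigma_{k+1}\ge\frac{\sigma_k-\overline\lambda_{k+1}}2\ge\frac{a-\rho(\mathcal A)}{2(K'\sigma_0)^p}
$$
for all $k$. This contradicts the convergence of $\sigma_k$. ∎

For reducible tensors, accurate upper bounds do not by themselves imply accurate vectors. We use a potential function to control the lower bounds.

**Theorem 4.2.** *Let $\mathcal A\ge0$ have a positive eigenvector. For every $p\ge1$ and every positive starting vector, the vectors $\mathbf x_k$ of Algorithm 3.1 converge to a positive Perron vector $\mathbf x_*$, and $\underline\lambda_k,\overline\lambda_k\to\rho(\mathcal A)$.*

*Proof.* The algorithm stops at once for the zero tensor, so we may assume (3.5). By Theorem 4.1, $\tau_k\to0$. Define the scale invariant function
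$$
\Phi(\mathbf z)=\sum_{i=1}^n\log\frac{\mathbf z^{(i)}}{\min\mathbf z^{(F)}} .
$$
For large $k$, Lemma 3.3(ii) with $\mathbf y=\mathbf e$ and $\delta=\tau_k$ gives $\min\mathbf z_k\ge\frac12\min\mathbf z_k^{(F)}$. Thus $\Phi(\mathbf z_k)\ge-n\log2$.

By (3.8), $\mathbf z_{k+1}$ is a multiple of $\mathbf z_k\mathbf u$, where $\mathbf u=\mathbf h+O(\tau_k)$ is positive and equals $\mathbf e+O(\tau_k)$ on $F$. Using $\log t\le t-1$ and (3.9), we get
$$
\Phi(\mathbf z_{k+1})-\Phi(\mathbf z_k)\le\sum_i(\mathbf h^{(i)}-1)+O(\tau_k)\le\underline\lambda_k-1+O(\tau_k).
$$
If $\limsup\underline\lambda_k<1$, then $\Phi(\mathbf z_k)\to-\infty$, which is impossible. Therefore $\liminf\eta_k=0$.

By (3.4), $\eta_{k+1}\le2\Delta_{k+1}$. Lemma 3.5(i) now shows that, whenever $\eta_k$ is small,
$$
\eta_{k+1}=O(\eta_k^2),\qquad d_H(\mathbf z_{k+1},\mathbf z_k)=O(\eta_k).\tag{4.1}
$$
Some $\eta_k$ is so small that (4.1) applies and forces $\eta_{\ell+1}\le\eta_\ell/2$ for every $\ell\ge k$. Hence $\eta_k\to0$, and the Hilbert distances in (4.1) are summable. The normalized vectors $\mathbf z_k$ therefore converge to a positive vector $\mathbf z_*$, with
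$$
d_H(\mathbf z_k,\mathbf z_*)=O(\eta_k)\tag{4.2}
$$
for large $k$. Since $\Delta_k\le\eta_k\to0$, the limit is an eigenvector of $T$. Returning to the original tensor and taking $d$th roots proves the theorem. ∎

### 4.2. Convergence of order $p+1$.

We now prove the main result.

**Theorem 4.3.** *Let $\mathcal A$ be a nonnegative tensor of order $m\ge2$ that has a positive eigenvector, and let $p\ge1$. There is $\gamma$, depending only on $\mathcal A$ and $p$, such that for every positive starting vector Algorithm 3.1 satisfies*
$$
\Delta_{k+1}\le\gamma\,\Delta_k^{p+1}
$$
*for all sufficiently large $k$. The errors $\sigma_k-\rho(\mathcal A)$ and $\|\mathbf x_k-\mathbf x_*\|$ also converge to zero with Q-order at least $p+1$.*

*Proof.* Assume (3.5). Call an index $k$ *regular* if $\sigma_k=\overline\lambda_k+\Delta_k$. If $k+1$ is not regular, then $\sigma_{k+1}=(\sigma_k+\overline\lambda_{k+1})/2$, and so $\tau_{k+1}\ge\tau_k/2$. On the other hand, $\tau_k\le\eta_k$, and $2^k\eta_k\to0$ by (4.1). Hence there are infinitely many regular indices.

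For regular $k$,
$$
\eta_k=2\Delta_k,\qquad\Delta_k\le\tau_k\le2\Delta_k .\tag{4.3}
$$
If $k$ is also large, then Lemma 3.5(i) gives $\Delta_{k+1}=O(\tau_k^2)$ and $\sigma_k-\overline\lambda_{k+1}=\tau_k+O(\tau_k^2)$. The minimum in (3.4) is then $\Delta_{k+1}$, so $k+1$ is regular. It follows that (4.3) holds for all large $k$.

Lemma 3.5(ii), with $L=2$, now gives
$$
\Delta_{k+1}=O(\tau_k^p\Delta_k)=O(\Delta_k^{p+1}).
$$
By (4.3), $\tau_k$ lies between two constant multiples of $\Delta_k$. So does $d_H(\mathbf z_k,\mathbf z_*)$: the upper bound is (4.2), and the lower bound follows from (2.1) and $\mathbf r(\mathbf z_*)=\mathbf e$. Finally, for normalized vectors near the positive limit, $d_H(\mathbf z_k,\mathbf z_*)$ and $\|\mathbf x_k-\mathbf x_*\|$ are bounded by constant multiples of each other. All these errors therefore have Q-order at least $p+1$. ∎

Consequently, for fixed $\mathcal A$, $p$, and $\mathbf z_0$ as in Theorem 4.3, the number of factorizations needed to reach $\Delta_k\le\varepsilon$ is at most
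$$
\frac{\log\log(1/\varepsilon)}{\log(p+1)}+O(1)\qquad(\varepsilon\to0),
$$
where the last term may depend on all three.

For weakly irreducible tensors we can use Noda's shift, so that the Collatz–Wielandt upper bounds themselves decrease, as they do in [9].

**Corollary 4.4.** *Let $\mathcal A\ge0$ be weakly irreducible and $p\ge1$. Run Algorithm 3.1 with $\sigma_k=\overline\lambda_k$ for every $k$. From any positive starting vector, the iterates are positive and $\overline\lambda_k$ decreases strictly to $\rho(\mathcal A)$. The three errors $\overline\lambda_k-\rho(\mathcal A)$, $\Delta_k$, and $\|\mathbf x_k-\mathbf x_*\|$ tend to zero with Q-order at least $p+1$, where $\mathbf x_*$ is the normalized positive Perron vector.*

*Proof.* By Theorem 2.3(iii) we may assume (3.5), and now $[n]$ is the only final class. Let $\mathbf z_k>0$ and $\Delta_k>0$. Lemma 3.3(i) shows that $\overline\lambda_k>1$. As $J(\mathbf z_k)$ is irreducible, Theorem 2.1 shows that $(\mathbf z_k,\overline\lambda_k)$ is admissible.

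Lemma 3.1 gives positivity and strict decrease. The proof of Theorem 4.1 applies without change and gives $\tau_k\to0$. For large $k$, Lemma 3.3(i) yields
$$
\tau_k\le\Delta_k=\eta_k=O(\tau_k),\qquad d_H(\mathbf z_k,\mathbf e)=O(\tau_k),
$$
while (2.1) gives $\Delta_k=O(d_H(\mathbf z_k,\mathbf e))$. The three errors are thus comparable, and Lemma 3.5(ii) completes the proof. ∎

For $m=2$ and $p=1$, this is Noda's iteration. For $m=3$ and $p=1$, it solves the same linear system as NNI. The new vector is then the normalized componentwise geometric mean of $\mathbf x_k$ and the solution of that system, whereas NNI takes a linear combination of the two.

### 4.3. Arbitrary nonnegative tensors.

If no positive eigenvector exists, we apply NSI on the support of a Perron vector and identify that support during the computation. The partition below is that of Hu, Huang, and Qi [7], and Lemma 4.5 is close to the existence theory of Hu and Qi [8]. We include the short proofs.

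Put $V_1=[n]$. While $V_t\ne\emptyset$, choose a final class $C_t$ of $\mathcal A_{V_t}$ and put $V_{t+1}=V_t\setminus C_t$. This gives a partition $C_1,\dots,C_q$ of $[n]$. Each $\mathcal A_{C_t}$ is weakly irreducible, and
$$
A_{i\alpha}=0\qquad\text{for }i\in C_t,\ \alpha\in V_t^d\setminus C_t^d.\tag{4.4}
$$
Write $\rho_t=\rho(\mathcal A_{C_t})$. Then
$$
\rho(\mathcal A_{V_s})=\max_{t\ge s}\rho_t .\tag{4.5}
$$
Indeed, the left side is at least each $\rho_t$ with $t\ge s$. Conversely, take a Perron vector of $\mathcal A_{V_s}$ and the first block $C_t$ on which it is nonzero. By (4.4), its restriction to $C_t$ is an eigenvector of $\mathcal A_{C_t}$ for the same eigenvalue.

Call $S\subseteq[n]$ *invariant* if $A_{i\alpha}=0$ for all $i\notin S$ and $\alpha\in S^d$. For such a set, an eigenvector of $\mathcal A_S$ extended by zeros is an eigenvector of $\mathcal A$.

Let $S_t$ be the smallest invariant set containing $C_t$. It is obtained from $C_t$ by repeatedly adding every index $i$ that has $A_{i\alpha}>0$ for some $\alpha$ in the current set. By (4.4), $V_t$ is invariant, so $S_t\subseteq V_t$. All these sets depend only on the zero pattern of $\mathcal A$.

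**Lemma 4.5.** *Let $t_*$ be the largest index with $\rho_{t_*}=\rho(\mathcal A)$. Then $\mathcal A_{S_{t_*}}$ has a positive eigenvector with eigenvalue $\rho(\mathcal A)$.*

*Proof.* Write $\rho=\rho(\mathcal A)$, $C=C_{t_*}$, $S=S_{t_*}$, and $U=S\setminus C$. By Theorem 2.3(iii), there is $\mathbf u>0$ with $T_C(\mathbf u)=\rho\mathbf u$. If $U$ is empty, we are done.

Otherwise $U\subseteq V_{t_*+1}$, and (4.5) gives $\rho(\mathcal A_U)<\rho$. So $\rho>0$, and there is $\mathbf y>0$ with $T_U(\mathbf y)<\rho\mathbf y$. Consider the vectors $\mathbf z_-=(\varepsilon\mathbf u,0)$ and $\mathbf z_+=(\varepsilon\mathbf u,\mathbf y)$ on $C\cup U$. By (4.4) and continuity, a sufficiently small $\varepsilon>0$ gives
$$
T_S(\mathbf z_-)\ge\rho\mathbf z_-,\qquad T_S(\mathbf z_+)\le\rho\mathbf z_+ .
$$
The iterates of $T_S/\rho$ starting at $\mathbf z_-$ increase and are bounded by $\mathbf z_+$. Their limit $\mathbf z$ satisfies $T_S(\mathbf z)=\rho\mathbf z$.

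Extended by zeros, $\mathbf z$ is an eigenvector of $T$, so its support is invariant. This support contains $C$, and hence it equals $S$. ∎

In the following algorithm, a run of NSI that has stopped keeps its last values.

**Algorithm 4.1.**

1. Compute the sets $C_t$ and $S_t$. Start one run of NSI on each $\mathcal A_{C_t}$, and denote its bounds by $\underline\lambda_k^{[t]}$ and $\overline\lambda_k^{[t]}$.
2. For $k=0,1,2,\dots$, perform lines 3–5.
3. Let $t_k$ be the largest $t$ with $\overline\lambda_k^{[t]}\ge\max_s\underline\lambda_k^{[s]}$.
4. If $k=0$ or $t_k\ne t_{k-1}$, start a new *active run* of NSI on $\mathcal A_{S_{t_k}}$ from a positive vector. Otherwise advance the active run by one step.
5. Output the shift $\sigma_k$ of the active run and its vector $\mathbf x_k$, extended by zeros. Advance each block run by one step.

**Theorem 4.6.** *Let $\mathcal A$ be any nonnegative tensor of order $m\ge2$, and let $p\ge1$. For any positive starting vectors, Algorithm 4.1 has $t_k=t_*$ for all large $k$. The output either equals a Perron pair of $\mathcal A$ from some index on, or converges to one with Q-order at least $p+1$ in both the eigenvalue and the vector. For all large $k$, the vector $\mathbf x_k$ and its limit are positive on $S_{t_*}$ and zero elsewhere.*

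*Proof.* All runs are well defined by Theorem 3.2. The index $t_*$ passes the test in line 3 at every step, because
$$
\overline\lambda_k^{[t_*]}\ge\rho(\mathcal A)\ge\rho_s\ge\underline\lambda_k^{[s]}\qquad(1\le s\le q).
$$
Each block has a positive eigenvector, so both of its bounds tend to its spectral radius by Theorems 3.2 and 4.2. For $t>t_*$ we thus have $\overline\lambda_k^{[t]}\to\rho_t<\rho(\mathcal A)$, whereas $\underline\lambda_k^{[t_*]}\to\rho(\mathcal A)$. Every $t>t_*$ therefore fails the test for large $k$.

After finitely many restarts, the active run is a single run of NSI on $\mathcal A_{S_{t_*}}$. By Lemma 4.5, Theorems 3.2, 4.2, and 4.3 apply to it, and its spectral radius is $\rho(\mathcal A)$. Since $S_{t_*}$ is invariant, the limit extended by zeros is a Perron vector of $\mathcal A$. ∎

The algorithm never has to decide whether two block spectral radii are equal. The blocks have total dimension $n$, so with dense linear algebra a step costs at most about two steps of NSI in dimension $n$.

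## 5. Examples.

The following examples are worked out exactly; we report no floating point experiments.

In the first two, $m\ge2$ is arbitrary, and the only nonzero entries are $A_{ij\dots j}=G_{ij}$ for a matrix $G$. Then $T(\mathbf z)=G\mathbf z$ and $\mathbf g=0$. By (3.2), $\mathbf z_{k+1}$ is a multiple of $(\sigma_kI-G)^{-p}\mathbf z_k$.

**Example 1** (the order $p+1$ is exact). Let $G=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}$, so that $\mathcal A$ is irreducible and $\rho(\mathcal A)=1$. Write $\mathbf z_k=\frac12(1+\varepsilon_k,1-\varepsilon_k)^T$ with $0<\varepsilon_0<1$. Diagonalizing $G$ gives
$$
\varepsilon_{k+1}=\varepsilon_k(\tau_k/\sigma_k)^p .
$$
For large $k$ the index is regular, so
$$
\tau_k=\frac{\varepsilon_k}{1-\varepsilon_k}+\frac{2\varepsilon_k}{1-\varepsilon_k^2}.
$$
Hence $\varepsilon_{k+1}/\varepsilon_k^{p+1}\to3^p$. The order in Theorem 4.3 cannot be raised for this algorithm.

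**Example 2** (no positive eigenvector). Let $G=\begin{bmatrix}1&1\\0&1\end{bmatrix}$ and $\varepsilon_k=\mathbf z_k^{(2)}/\mathbf z_k^{(1)}$. Here $\overline\lambda_k=1+\varepsilon_k$, so $\tau_k>\varepsilon_k$ and
$$
\varepsilon_{k+1}=\frac{\varepsilon_k}{1+p\varepsilon_k/\tau_k}\ge\frac{\varepsilon_k}{p+1}.
$$
Algorithm 3.1 converges, but not superlinearly. Algorithm 4.1 has $C_1=\{2\}$ and $C_2=S_2=\{1\}$, and it returns the Perron vector $(1,0)^T$ at once.

**Example 3** (nonisolated Perron vectors). Let $m=n=3$, with $A_{111}=A_{222}=A_{312}=1$ and all other entries zero. Every vector $(a,b,\sqrt{ab})^T$ with $a,b>0$ is a positive Perron vector. The normalized eigenvalue equations have a curve of solutions, so their Jacobian is singular at each of them. The analysis in [9] relies on the nonsingularity of this Jacobian. Theorem 4.3 nevertheless gives order at least $p+1$.

## 6. Conclusion.

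A shift taken above the Collatz–Wielandt upper bound, combined with residuals formed from the lower bound, allows one $M$-matrix factorization to be reused any fixed number $p$ of times without losing positivity or global convergence. The resulting iteration has Q-order at least $p+1$ for every nonnegative tensor with a positive eigenvector. Applied to suitable principal subtensors, it finds a Perron pair of an arbitrary nonnegative tensor with the same order.

Our constants rest in part on compactness, and we have not bounded the number of steps before the fast phase begins. Explicit bounds and a rounding error analysis are left open.
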